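# LoRe-VAE: Pathwise Variational Inference for Any Discrete Distribution based on Exact Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous relaxations let gradients pass through discrete latent variables, but they usually change the Kullback–Leibler divergence (KLD), which must then be estimated or bounded. For structured variables they usually change the discrete distribution as well. We show that both losses are avoidable. Every distribution on $\{0,1\}^n$ has a lossless relaxation (LoRe) that rounds back to it exactly, has exactly the discrete KLD, and admits an explicit unbiased pathwise gradient. The relaxation is a spike-and-slab smoothing, and the gradient comes from a linear differential equation driven by revealing the sample one coordinate at a time. We bound the second moment of the pathwise derivative by a one-dimensional integral that is sharp within a factor of four. For exponential families, a dimension-free bound holds if and only if the family is spectrally independent. For categorical variables, subsets, spanning trees and all matroids, the trade-off with the temperature is asymptotically within a factor of two of that of any relaxation, lossless or not. Under bounded influence, the second moment of the whole gradient grows only logarithmically with the size of the latent object.

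## 1 Introduction

Many attributes of data are discrete, including class labels, selected features and interaction graphs. Variational autoencoders (VAEs) with such latent variables are commonly trained with the Gumbel-softmax, or Concrete, relaxation [1, 2]. It replaces a discrete sample by a nearby continuous one, so that a single backward pass through the decoder gives a gradient for the encoder.

The variational objective also contains the KLD between posterior and prior, and relaxation changes this term. Substituting the categorical KLD does not guarantee a lower bound on the evidence, while sampling the relaxed KLD adds noise [1, 2]. Oh, Um and Kang [3] therefore derived ReCAB, a closed-form upper bound on the relaxed KLD. Potapczynski et al. [4] obtained a closed form by passing to a Gaussian family, at the price of explicit class probabilities. For combinatorial variables, stochastic softmax tricks [5] replace the intended distribution by a perturbation model and evaluate the KLD on its random utilities.

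A different route was taken by Rolfe [6], who multiplied each binary unit by a continuous random magnitude. This leaves the KLD unchanged. His gradient, however, requires the units to be independent or to interact smoothly through the magnitudes. It does not cover a prescribed dependent distribution such as a random spanning tree.

We obtain exact rounding, exact KLD and unbiased pathwise gradients simultaneously, for every distribution on $\{0,1\}^n$ and every differentiable parameterization with fixed support (Theorem 1). The cost is governed by *spectral independence*, a condition from the theory of Markov chain mixing [7, 8]. We prove that this condition is also necessary and that our constants are nearly optimal (Theorem 2). We then bound the variance of the resulting estimator for arbitrary smooth decoders (Theorem 3) and implement it from conditional samples alone (Proposition 4). For spanning trees and other determinantal distributions of fixed size, a closed formula is available (Proposition 5).

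Section 2 sets up the relaxation and the notion of gradient. Section 3 presents the construction and its guarantees, Section 4 treats examples, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Preliminaries

We identify $x\in\{0,1\}^n$ with a subset of $\{1,\dots,n\}$, and use one-hot coding for categorical variables. Throughout, $X\sim q$ and $k=\mathbb E|X|$. An unmarked norm is Euclidean.

### 2.1 Relaxation of discrete random variables

Let $Q$ and $P$ be relaxations of a posterior $q$ and a prior $p$, and suppose one rounding map sends them to $q$ and $p$. The chain rule gives

$$D_{KL}(Q\|P)=D_{KL}(q\|p)+\mathbb E\,D_{KL}\big(Q(\cdot\mid X)\,\|\,P(\cdot\mid X)\big).\tag{1}$$

So the discrete KLD can bound the relaxed one only when the conditional laws agree, and the two are then equal. We call such a relaxation *lossless*.

We use the following form of Rolfe's smoothing [6]. A *profile* is an absolutely continuous nondecreasing function $\rho:[0,1]\to[0,1]$ with $\rho(0)=0$, $\rho(1)=1$ and $\rho>0$ on $(0,1]$. Take independent uniform variables $U_i$ on $(0,1)$, independent of $X$, and set

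$$W_i=X_iU_i,\qquad Z_i=\rho(W_i).\tag{2}$$

Then $X_i=\mathbf 1\{Z_i>0\}$, and the law of $Z$ given $X$ does not depend on $q$. Hence $D_{KL}(Q\|P)=D_{KL}(q\|p)$. The *temperature* is $\tau=\int_0^1(1-\rho)$, so that $\mathbb E|Z_i-X_i|=\tau\,\mathbb EX_i$.

### 2.2 Pathwise gradient framework

If $q$ depends on a parameter with score $s=\partial\log q$, the derivative of $\mathbb Ef(Z)$ is $\operatorname{Cov}(f(Z),s(X))$. A *pathwise field* for a function $s$ is an integrable random vector $V$, defined jointly with $Z$, such that

$$\operatorname{Cov}\big(f(Z),s(X)\big)=\mathbb E[\nabla f(Z)\cdot V]\qquad\text{for all }f\in C^1(\mathbb R^n).\tag{3}$$

This is the transport formulation of pathwise gradients [9]. The vector $V$ serves as the derivative of the sample in back-propagation, although it need not come from a sampler with fixed noise. We write $L_2$ and $L_\infty$ for the maxima of $\|\nabla f\|$ and $\|\nabla f\|_\infty$ on $[0,1]^n$.

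### 2.3 Spectral independence

For $t\ge0$ and a set $S$ with $q(X\supseteq S)>0$, define

$$q^{S,t}(x)\propto q(x)\,e^{-t|x|}\,\mathbf 1\{x\supseteq S\}.$$

Let $\mathbb E^{S,t}$ be its expectation and $\Gamma$ its covariance matrix. Put $m_i=\mathbb E^{S,t}X_i$ for $i\notin S$, and $m_i=0$ for $i\in S$. For $\eta\ge1$, we say that

- $q$ is *$\eta$-spectrally independent* if $\Gamma\preceq\eta\operatorname{diag}(m)$ for all $S,t$;
- $q$ has *influence at most $\eta$* if $\sum_j|\Gamma_{ij}|\le\eta m_i$ for all $S,t,i$.

The second condition implies the first. **Every** $q$ satisfies the first with $\eta=\max\{1,\max_{q(x)>0}|x|\}$, because $(v\cdot y)^2\le|y|\sum_iv_i^2y_i$ for $y=x\setminus S$.

An *exponential family* has the form $q_\theta(x)\propto q_0(x)e^{\theta\cdot x}$ with $\theta\in\mathbb R^n$. All its members are $\eta$-spectrally independent exactly when

$$\operatorname{Cov}_\theta(X)\preceq\eta\operatorname{diag}(\mathbb E_\theta X)\qquad\text{for all }\theta,\tag{4}$$

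since conditioning on $S$ is the limit $\theta_i\to\infty$ for $i\in S$. By differentiation, (4) says that $\sum_xq_0(x)\prod_{i\in x}z_i^{1/\eta}$ is log-concave on the positive orthant. This property is called $1/\eta$-fractional log-concavity [8].

## 3 Lossless Relaxation Variational Autoencoder

### 3.1 Pathwise field of the lossless relaxation

#### 3.1.1 Derivation of the field

Reveal coordinate $i$ at time $T_i=-\log W_i$, so that coordinates outside $X$ are never revealed. Let $S_t=\{i:T_i\le t\}$. By Bayes' rule, the law of $X$ given the history up to time $t$ is $q^{S_t,t}$. This process is the negative-fields localization of Chen and Eldan [10], which underlies the field dynamics of [11].

The main step is to add a linear correction to the score as the coordinates appear. Set $h_t(x)=s(x)+u(t)\cdot x$, where $u$ is continuous, $u(0)=0$, and between revelations

$$u_i'(t)=\begin{cases}\mathbb E^{S_t\cup\{i\},t}h_t-\mathbb E^{S_t,t}h_t,&m_i>0,\\0,&m_i=0.\end{cases}\tag{5}$$

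Here and below $m$ and $\Gamma$ are evaluated at $(S_t,t)$. Equation (5) is linear in $u$, and $u_i$ stays constant after time $T_i$.

This correction keeps the conditional mean of $h_t$ constant between revelations. As a result, the residual $D_t=h_t(X)-\mathbb E^{S_t,t}h_t$ has a simple form, and integration by parts in each $T_i$ gives

$$\operatorname{Cov}(f(Z),s(X))=\mathbb E\sum_{i\in X}W_i\rho'(W_i)\,u_i(t)\,\partial_if(Z)+\mathbb E[f(Z)D_t].\tag{6}$$

Spectral independence limits the growth of $D_t$ in $L^2$ to $e^{\eta t/2}$. The unrevealed part of $Z$ shrinks like $e^{-t/2}\rho(e^{-t})$. If the profile is flat enough at zero, the last term therefore vanishes as $t\to\infty$. The precise condition is finiteness of

$$C_\eta(\rho)=\frac{4\eta}{(\eta+1)^2}\int_0^1w^{1-\eta}\big(1-w^{(\eta+1)/2}\big)^2\rho'(w)^2\,dw.\tag{7}$$

**Theorem 1.** *Let $q$ be $\eta$-spectrally independent and let $C_\eta(\rho)<\infty$. For every function $s$ on the support of $q$, the vector*

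$$V_i=W_i\rho'(W_i)\,u_i(T_i)\quad(i\in X),\qquad V_i=0\quad(i\notin X)\tag{8}$$

*is a pathwise field for $s$, and*

$$\mathbb E\|V\|^2\le C_\eta(\rho)\operatorname{Var}s(X).$$

The constant does not involve $n$, $k$ or the smallest probability of $q$. Two profiles will be useful:

$$\rho(w)=\min(1,w/\varepsilon)^\eta\quad(0<\varepsilon\le1):\qquad\tau=\frac{\eta\varepsilon}{\eta+1},\qquad C_\eta(\rho)\le4\varepsilon^{-\eta}\le4\tau^{-\eta};\tag{9}$$

$$\rho(w)=1-\Big(1-\frac w{3\tau}\Big)_+^2\quad(0<\tau\le\tfrac13):\qquad C_1(\rho)\le\frac4{9\tau}.\tag{10}$$

Every $q$ is spectrally independent for some $\eta$. Thus (9) gives every discrete distribution a lossless relaxation with square-integrable pathwise gradients, at arbitrarily low temperature.

#### 3.1.2 Comparison with earlier approaches

For the Gumbel-softmax, the second term of (1) can dominate the first. Take equal temperatures and a uniform prior, and let $\beta$ be the centered difference between the prior and posterior logits. The exact expression in the supplement of [3] becomes $n\,\mathbb E\log\sum_ie^{\beta_i}\xi_i$, with $\xi$ uniform on the simplex. To second order this is $n\|\beta\|^2/(2n+2)$, whereas the categorical KLD is $\|\beta\|^2/(2n)$. Even a perfectly tight replacement for ReCAB would thus charge about $n$ times the discrete KLD near the prior. The relaxation (2) has no such excess.

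The diffusion relaxation of [12] treats independent categorical variables and does not preserve the KLD exactly. Straight-through methods keep hard samples but are biased in general [13], and their higher-order versions are exact on polynomials of bounded degree [14]. Pathwise fields for mixtures [15] sum over the components, and (2) can have exponentially many.

Differentiating along a localization process is an established method for Gaussian observations [16, 17], and it motivated our approach. For $\eta=1$ and sets of fixed size, the existence of a field with constant $C_1(\rho)$ can also be deduced by duality from the spectral gap of the exchange walk [18]. That route gives no direct formula, and for $\eta>1$ the walk can be disconnected. The new ingredients here are the equation (5), the identity (6) and the bounds that follow from them.

### 3.2 Optimality

**Theorem 2.**

*(i) (The constant is sharp.) For every integer $\eta\ge1$ and $\delta\in(0,1)$ there are an $\eta$-spectrally independent $q$ and a nonconstant $s$ such that, for every profile, every pathwise field satisfies*

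$$\mathbb E\|V\|^2\ge(1-\delta)\Big(\frac{\eta+1}{2\eta}\Big)^2C_\eta(\rho)\operatorname{Var}s(X).$$

*This includes the case $C_\eta(\rho)=\infty$.*

*(ii) (The hypothesis is necessary.) Fix an exponential family and a profile of temperature $\tau$. Suppose that for all $\theta$ and $v$, the score $v\cdot X$ has a pathwise field with $\mathbb E\|V\|^2\le C\operatorname{Var}_\theta(v\cdot X)$. Then (4) holds with $\eta=C/(1-\tau)^2$.*

*(iii) (No relaxation does much better.) Fix an exponential family in which $X_j$ is not constant, and let $0<\tau<2/3$. For each $\theta$, let $Z$ be any $[0,1]^n$-valued vector coupled with $X\sim q_\theta$ so that $\mathbb E|Z_j-X_j|\le\tau\mathbb EX_j$. Suppose there is a random vector $V$ such that $\partial_{\theta_j}\mathbb Ef(Z)$ exists and equals $\mathbb E[\nabla f(Z)\cdot V]$ for all $f\in C^1$. If $\mathbb EV_j^2\le C\operatorname{Var}_\theta X_j$ for all $\theta$, then*

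$$C\ge\frac2{9\tau}\Big(1-\frac{3\tau}2\Big)^2.$$

By (i), the constant in Theorem 1 is optimal for $\eta=1$ and within a factor of four for every integer $\eta$. For example, the profile $w^\lambda$ works for all such distributions exactly when $\lambda>\eta/2$.

By (ii) and Theorem 1, a class of exponential families admits relaxations (2) with a common constant $C$ and a common temperature **if and only if** it satisfies (4) with a common $\eta$.

Finally, compare (iii) with (10). For every nontrivial family with $\eta=1$, requiring an exact KLD costs at most a factor $2+O(\tau)$ in the constant $C$.

### 3.3 Model structure

Let the encoder output the parameter $\theta$ of an exponential family, and let $f(z)$ be the decoder's log-likelihood of the observation. The objective of LoRe-VAE is

$$\mathcal L=\mathbb Ef(Z)-D_{KL}(q_\theta\|p)\;\le\;\log\mathbb E_{Z\sim P}\,e^{f(Z)}.\tag{11}$$

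It is exactly the evidence lower bound of the relaxed model, and it differs from that of the discrete model by at most $\tau kL_\infty$. If $p=q_{\theta_0}$ and $\Lambda$ is the log-partition function, the KLD equals $(\theta-\theta_0)\cdot\nabla\Lambda(\theta)-\Lambda(\theta)+\Lambda(\theta_0)$. A label-dependent prior or an independent Gaussian latent variable, as used in [3], can be added without change.

Define $\Psi_{ij}=\Gamma_{ij}/m_i$, with a zero row when $m_i=0$. For $s=v\cdot x$, the solution of (5) is $u=(J-I)v$, where

$$J'=\Psi J,\qquad J(0)=I.\tag{12}$$

Hence $V=Av$, where $A_{ij}=W_i\rho'(W_i)\,(J(T_i)-I)_{ij}$ for $i\in X$ and the other rows vanish. If $|X|$ is constant, then $\Psi$ is constant between revelations, and solving (12) takes $k$ matrix exponentials.

> **Algorithm 1. One encoder update for LoRe-VAE**
>
> 1. Compute $\theta$, draw $X\sim q_\theta$, and form $W$ and $Z$ by (2).
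> 2. Obtain $\nabla f(Z)$ from one backward pass through the decoder.
> 3. Solve (12) up to the last revelation and form $A$.
> 4. Set $G=A^\top\nabla f(Z)$.
> 5. Pass $G-\nabla_\theta D_{KL}(q_\theta\|p)$ to the encoder.

By Theorem 1, $G$ is unbiased for $\nabla_\theta\mathbb Ef(Z)$, and $\mathbb E(v\cdot G)^2\le\eta C_\eta(\rho)L_2^2\|v\|^2$. Summing such bounds over all directions loses a factor that grows with the latent object. Bounded influence removes almost all of this loss.

**Theorem 3.** *Let $q_\theta$ have influence at most $\eta$, and use the profile (9). For every $f\in C^1$,*

$$\mathbb EG_j^2\le54\,\eta^4\varepsilon^{-2\eta}L_\infty^2\,\mathbb EX_j,\qquad\mathbb E\|G\|^2\le9\,\eta^4\varepsilon^{-2\eta}L_2^2\,\log(1+k).$$

For comparison, take uniform bits and $f(z)=n^{-1/2}\sum_iz_i$, so that $L_2=1$. With any constant baseline $c$, the score-function estimator $(f(Z)-c)(X-\mathbb EX)$ has second moment at least $(n/4)\operatorname{Var}Z_1$. Theorem 3 gives $O(\log n)$.

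When conditional covariances are unavailable, samples can replace them.

**Proposition 4.** *Let $q_\theta$ be $\eta$-spectrally independent with $|X|\le\bar k$, where $\bar k\ge1$, and let $\rho(w)=\min(1,w/\varepsilon)^{\eta+1}$. Suppose an oracle samples $q_\theta^{S,t}$ exactly or reports that $S$ is infeasible. With at most $4\bar k^2(n+1)(1+\log\bar k)$ calls in expectation, one can compute a matrix $\hat A$ such that $\hat Av$ is a pathwise field for $v\cdot X$ for every $v$, and*

$$\mathbb E\|\hat Av\|^2\le2(\eta+1)^2\varepsilon^{-2\eta-2}\sum_iv_i^2\,\mathbb EX_i.$$

## 4 Examples and Results

### 4.1 Basic examples

The following known bounds hold for all $\theta$.

| Family | Spectral constant | Influence |
|---|---|---|
| Independent bits or categorical variables, $k$-subsets, spanning trees, determinantal point processes [18, 19, 20] | $1$ | $2$ |
| Bases or independent sets of any matroid [18, 19] | $1$ | not used |
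| Monomer sets of matchings, nonsymmetric determinantal point processes [8] | $2$ | not used |
| Ising models whose absolute couplings sum to at most $1-\delta$ at each site [21] | $1/\delta$ | $1/\delta$ |

In the first row, $\Gamma$ has nonpositive off-diagonal entries and nonnegative row sums, so $\sum_j|\Gamma_{ij}|\le2\Gamma_{ii}\le2m_i$.

For one categorical variable with probability vector $q$, equation (5) gives $u_i(t)=(e^t-1)(v_i-q\cdot v)$ until the revelation. If class $i$ is drawn, then

$$G=(1-W_i)\,\rho'(W_i)\,\partial_if(Z)\,(e_i-q),$$

and (11) contains the ordinary categorical KLD. In the setting of [3], no bound on the divergence is needed.

The family of $r\times r$ permutation matrices lies on the other side of the characterization. Tilting can concentrate it on two matchings whose union is one cycle of length $2r$, with arbitrary relative weights. Testing (4) on the indicator of the rarer matching forces $\eta\ge r$. By Theorem 2(ii), every profile then has $C\ge(1-\tau)^2r$.

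### 4.2 Spanning trees and determinantal distributions

Let $q(x)\propto\det(\Phi_x)^2$ on sets of size $k$, where $\Phi$ is a real $k\times n$ matrix of rank $k$ and $\Phi_x$ consists of the columns in $x$. A tilt multiplies column $i$ by $e^{\theta_i/2}$. Weighted spanning trees arise when $\Phi$ is a scaled, reduced incidence matrix. Put

$$\Pi=\Phi^\top(\Phi\Phi^\top)^{-1}\Phi,\qquad B=\Phi_X^{-1}\Phi,$$

with the rows of $B$ indexed by $X$. These distributions are *strongly Rayleigh*, meaning that their generating polynomials are real stable [20].

**Proposition 5.** *Let $C_1(\rho)<\infty$.*

*(i) For the determinantal distribution above, define*

$$A_{ij}=(1-W_i)\,\rho'(W_i)\,B_{ij}\,(I-\Pi)_{ji}\qquad(i\in X),\tag{13}$$

*with the other rows zero. Then $Av$ is a pathwise field for $v\cdot X$, and $\mathbb E\|Av\|^2\le C_1(\rho)\operatorname{Var}(v\cdot X)$.*

*(ii) For any strongly Rayleigh distribution on sets of fixed size, the score $X_j$ has a pathwise field $V$ with $\mathbb E(\nabla f(Z)\cdot V)^2\le C_1(\rho)L_\infty^2\operatorname{Var}X_j$ for all $f\in C^1$.*

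Formula (13) costs $O(kn^2)$ operations. It closely resembles the straight-through matrix $\operatorname{Cov}(X_i,X_j)=\Pi_{ij}(I-\Pi)_{ji}$ [22], with one factor replaced by a function of the sample. Part (ii) is an existence statement. With the profile (10), it attains the rate of Theorem 2(iii) for every decoder with bounded partial derivatives.

## 5 Conclusion

The KLD of a relaxed discrete model need not be estimated or bounded. Any discrete distribution can be relaxed so that its KLD is unchanged and its pathwise gradient is unbiased. For exponential families, spectral independence determines exactly when the relaxation (2) achieves this with dimension-free constants.

As with the Gumbel-softmax, the gradients are unbiased for the relaxed objective, not for the objective with hard samples. Computing them requires conditional moments or conditional samples. We do not claim that the temperature dependence in Theorem 3 is optimal, and we have not evaluated the method experimentally.

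---

# Supplementary Material

## A Detailed Derivation of LoRe

### A.1 Proof of Theorem 1

Write $N_i(t)=\mathbf 1\{T_i\le t\}$, $Y_i(t)=X_i\mathbf 1\{T_i>t\}$ and $\sigma^2=\operatorname{Var}s(X)$. Let $\mathcal F_t$ be the history of $N$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $X$.

Given $X$, the times $T_i$ with $i\in X$ are independent standard exponentials. So $N_i$ has intensity $Y_i(t)$ in $(\mathcal G_t)$, and intensity $m_i=\mathbb E[Y_i(t)\mid\mathcal F_t]$ in $(\mathcal F_t)$. Almost surely no two finite $T_i$ coincide.

Let $\varphi_i(t)$ be the right side of (5) evaluated with $S_{t-}$. It is predictable, and away from revelation times

$$m_i\varphi_i=\operatorname{Cov}^{S_t,t}(h_t,X_i).\tag{s.1}$$

We have $\|\varphi\|_\infty\le2\max|s|+n\|u\|_\infty$. By Grönwall's inequality, $u$ and $\varphi$ are deterministically bounded on bounded time intervals.

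**The residual.** Between revelations, (s.1) gives

$$\frac d{dt}\mathbb E^{S_t,t}h_t=\sum_im_i\varphi_i-\operatorname{Cov}^{S_t,t}(h_t,|X|)=0.$$

At time $T_i$ this conditional mean jumps by $\varphi_i(T_i)$. Therefore

$$D_t=s(X)-\mathbb Es+\sum_{i\in X}\big[u_i(t)-\varphi_i(T_i)\mathbf 1\{T_i\le t\}\big],\tag{s.2}$$

or equivalently

$$D_t=D_0-\sum_i\int_0^t\varphi_i(r)\,\big(dN_i(r)-Y_i(r)\,dr\big).\tag{s.3}$$

**Integration by parts.** Condition on $X$, fix $i\in X$, and condition also on all $T_j$ with $j\ne i$. Let $F(r)$ be the value of $f(Z)$ when $T_i=r$. It is bounded and absolutely continuous, with integrable derivative.

Let $\bar u$ be the $i$th coordinate of the solution of (5) along the history in which $i$ is never revealed. It does not depend on $T_i$. Moreover $u_i(t)=\bar u(t\wedge T_i)$ and, almost surely, $\varphi_i(T_i)=\bar u'(T_i)$. Since $\bar u(0)=0$,

$$\int_0^tF\,(\bar u-\bar u')\,e^{-r}dr=-F(t)\bar u(t)e^{-t}+\int_0^tF'\bar u\,e^{-r}dr,$$

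$$\bar u(t)\int_t^\infty Fe^{-r}dr=F(t)\bar u(t)e^{-t}+\bar u(t)\int_t^\infty F'e^{-r}dr.$$

The left sides add up to the conditional expectation of $f(Z)$ times the $i$th bracket in (s.2). The right sides add up to the conditional expectation of $F'(T_i)u_i(t)$. Also $F'(T_i)=-W_i\rho'(W_i)\partial_if(Z)$. Multiplying (s.2) by $f(Z)$ and taking expectations proves (6).

**Growth of the residual.** Put

$$\mathcal E(t)=\mathbb E\sum_iY_i(t)\varphi_i(t)^2=\mathbb E\sum_im_i\varphi_i(t)^2.$$

The compensated processes in (s.3) are orthogonal $\mathcal G_t$-martingales, and $D_0$ is $\mathcal G_0$-measurable. Hence

$$\mathbb ED_t^2=\sigma^2+\int_0^t\mathcal E(r)\,dr.$$

By (s.1), Cauchy–Schwarz and spectral independence,

$$\sum_im_i\varphi_i^2=\operatorname{Cov}^{S_t,t}(h_t,\varphi\cdot X)\le\big(\operatorname{Var}^{S_t,t}h_t\big)^{1/2}\Big(\eta\sum_im_i\varphi_i^2\Big)^{1/2}.$$

Thus $\sum_im_i\varphi_i^2\le\eta\,\mathbb E[D_t^2\mid\mathcal F_t]$, and so $\mathcal E(t)\le\eta\,\mathbb ED_t^2$. Grönwall's inequality yields

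$$\mathbb ED_t^2\le\sigma^2e^{\eta t},\qquad\mathcal E(t)\le\eta\sigma^2e^{\eta t}.\tag{s.4}$$

**Second moment of the field.** Let $\mathcal U(t)=\mathbb E\sum_iY_i(t)u_i(t)^2$. For $r\le t$ we have $\mathbb E[Y_i(t)\mid\mathcal G_r]=e^{-(t-r)}Y_i(r)$. Minkowski's inequality applied to $u(t)=\int_0^t\varphi$ gives

$$\mathcal U(t)^{1/2}\le\int_0^te^{-(t-r)/2}\mathcal E(r)^{1/2}dr\le\frac{2\sigma\sqrt\eta}{\eta+1}\big(e^{\eta t/2}-e^{-t/2}\big).\tag{s.5}$$

Because $N_i$ has intensity $Y_i$,

$$\mathbb E\|V\|^2=\int_0^\infty e^{-2t}\rho'(e^{-t})^2\,\mathcal U(t)\,dt.$$

Inserting (s.5) and substituting $w=e^{-t}$ gives $\mathbb E\|V\|^2\le C_\eta(\rho)\sigma^2$.

**Passage to the limit.** Keep $w=e^{-t}$. Cauchy–Schwarz and $C_\eta(\rho)<\infty$ give

$$w^{1-\eta}\rho(w)^2\le\frac w\eta\int_0^wr^{1-\eta}\rho'(r)^2dr\longrightarrow0\qquad(t\to\infty).\tag{s.6}$$

Let $Z^t$ be $Z$ with its unrevealed coordinates set to zero. It is $\mathcal F_t$-measurable and satisfies $\mathbb E\|Z-Z^t\|^2\le kw\rho(w)^2$. Since $\mathbb E[D_t\mid\mathcal F_t]=0$, equations (s.4) and (s.6) give

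$$\big|\mathbb E[f(Z)D_t]\big|=\big|\mathbb E[(f(Z)-f(Z^t))D_t]\big|\le L_2\,\sigma\big(kw^{1-\eta}\rho(w)^2\big)^{1/2}\longrightarrow0.$$

The vector multiplying $\nabla f(Z)$ in (6) agrees with $V$ except at coordinates with $Y_i(t)=1$. On those coordinates, $\mathbb E\sum_iY_i(t)|V_i|\to0$ by dominated convergence. Given $\mathcal G_t$ and $Y_i(t)=1$, the variable $W_i$ is uniform on $(0,w)$, so $W_i\rho'(W_i)$ has conditional mean at most $\rho(w)$. Therefore

$$\mathbb E\sum_{i\in X}Y_i(t)\,W_i\rho'(W_i)\,|u_i(t)|\le\rho(w)\big(kw\,\mathcal U(t)\big)^{1/2}\longrightarrow0$$

by (s.5) and (s.6). Letting $t\to\infty$ in (6) proves (3). ∎

### A.2 Tightness of LoRe: proof of Theorem 2

**Part (i).** Take $n=\eta$. Let $X$ be the all-ones vector with probability $\delta$ and zero otherwise, and let $s=X_1$. For $S=\emptyset$ we have $\Gamma=m_1(1-m_1)\mathbf 1\mathbf 1^\top\preceq\eta m_1I$. For other $S$ we have $\Gamma=0$. So $q$ is $\eta$-spectrally independent.

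We may assume $\mathbb E\|V\|^2<\infty$. Put $Z^*=\max_iZ_i$. For continuous $\gamma:\mathbb R\to\mathbb R$, apply (3) to

$$f(z)=\int_0^{\,a\log\sum_ie^{z_i/a}}\gamma(r)\,dr$$

and let $a\downarrow0$. The upper limit converges uniformly to $\max_iz_i$, and its gradient has norm at most one. Given $X\ne0$, we have $\mathbb P(\max_iW_i>w)=1-w^\eta$. Cauchy–Schwarz therefore gives

$$\delta^2(1-\delta)^2\Big(\int_0^1\gamma(\rho(w))\,\rho'(w)(1-w^\eta)\,dw\Big)^2\le\mathbb E\gamma(Z^*)^2\;\mathbb E\|V\|^2.\tag{s.7}$$

Both sides involve $\gamma$ only through integrals against finite measures on $[0,1]$. By density, (s.7) extends to bounded Borel $\gamma$.

Let $g(w)=\rho'(w)(1-w^\eta)w^{1-\eta}$ and $g_\ell=\min(g,\ell)$. The function $\rho$ is injective outside countably many intervals of constancy, and $g=0$ almost everywhere on those intervals. Hence we can choose $\gamma$ with $\gamma(0)=0$ and $\gamma\circ\rho=g_\ell$ almost everywhere.

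Set $I_\ell=\int_0^1g_\ell^2w^{\eta-1}dw$, which is finite and positive. The integral in (s.7) is at least $I_\ell$, and $\mathbb E\gamma(Z^*)^2=\delta\eta I_\ell$. Letting $\ell\to\infty$ gives

$$\mathbb E\|V\|^2\ge\frac{\delta(1-\delta)^2}\eta\int_0^1w^{1-\eta}(1-w^\eta)^2\rho'(w)^2dw.$$

Now use $\operatorname{Var}s=\delta(1-\delta)$ and $1-w^\eta\ge1-w^{(\eta+1)/2}$.

**Part (ii).** Apply (3) with $s=v\cdot x$ and $f(z)=\sum_iv_i\sqrt{z_i^2+a^2}$. Then $\|\nabla f(Z)\|^2\le\sum_iv_i^2X_i$. Let $a\downarrow0$ and use $\mathbb E[Z\mid X]=(1-\tau)X$ to obtain

$$(1-\tau)\operatorname{Var}(v\cdot X)\le\Big(\sum_iv_i^2\,\mathbb EX_i\Big)^{1/2}\big(C\operatorname{Var}(v\cdot X)\big)^{1/2}.$$

Rearranging gives (4).

**Part (iii).** We use the test function of the Modica–Mortola argument [24]. Let

$$F(z)=\int_0^z\sqrt{\min(r,1-r)}\,dr,$$

extended by constants outside $[0,1]$. It is $C^1$, with $F(1)=\sqrt2/3$ and $0\le F'\le1/\sqrt2$.

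Vary $\theta_j$ alone, and put $\mu=\mathbb EX_j$ and $\alpha=\mathbb EF(Z_j)$. Then $\mu'=\mu(1-\mu)$ and $|\alpha-F(1)\mu|\le\tau\mu/\sqrt2$. In particular $\mu$ and $\alpha$ tend to zero as $\theta_j\to-\infty$. Since $F'(Z_j)^2\le|Z_j-X_j|$,

$$|\alpha'|=\big|\mathbb E[F'(Z_j)V_j]\big|\le\sqrt{\tau\mu}\,\sqrt{C\mu}.$$

Integrating from $-\infty$ gives

$$\Big(\frac{\sqrt2}3-\frac\tau{\sqrt2}\Big)\mu\le\alpha\le-\sqrt{C\tau}\,\log(1-\mu).$$

Divide by $\mu$, let $\mu\to0$, and square. ∎

## B Additional Results

### B.1 Gradient variance: proof of Theorem 3

Put $b=\eta\varepsilon^{-\eta}$, so that $w\rho'(w)\le bw^\eta$. Let $|\Psi|$ denote the entrywise absolute value, and solve $M'=|\Psi|M$ with $M(0)=I$. Comparing iterated-integral expansions gives $|J-I|\le M$ entrywise.

The row sums of $|\Psi|$ are at most $\eta$, so those of $M(t)$ are at most $e^{\eta t}$. For $i\in X$ it follows that

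$$|A_{ij}|\le b\,e^{-\eta T_i}M_{ij}(T_i),\qquad\sum_j|A_{ij}|\le b.\tag{s.8}$$

**Column sums.** Fix $j$ and let $y_i(t)=e^{-\eta t}M_{ij}(t)\in[0,1]$. Define

$$K_j(t)=\sum_{i:\,T_i\le t}y_i(T_i),\qquad R=\sum_im_iy_i,\qquad H=K_j+2R.$$

By (s.8), $\sum_i|A_{ij}|\le bK_j(\infty)$. Symmetry of $\Gamma$ gives

$$\sum_im_i(|\Psi|y)_i=\sum_ly_l\sum_i|\Gamma_{il}|\le\eta R.\tag{s.9}$$

Since $y'=-\eta y+|\Psi|y$, this implies $m\cdot y'\le0$.

Between revelations, $m_l'=-\sum_im_i\Psi_{il}$. When $i$ is revealed, $m_l$ jumps by $\Psi_{il}-\mathbf 1\{l=i\}$, with $\Psi$ evaluated just before the jump. Hence $H$ jumps by $\zeta_i=2(\Psi y)_i-y_i$, and between jumps

$$H'\le-2\sum_im_i(\Psi y)_i=-\sum_im_i\zeta_i-R.$$

We have $|\zeta_i|\le3\eta$, and (s.9) gives $\sum_im_i|\zeta_i|\le3\eta R$. Take $\lambda=1/(9\eta^2)$ and use $e^x-1-x\le x^2$ for $|x|\le1$. In the filtration $(\mathcal F_t)$, the drift of $e^{\lambda H}$ is at most

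$$e^{\lambda H}\Big[\sum_im_i\big(e^{\lambda\zeta_i}-1-\lambda\zeta_i\big)-\lambda R\Big]\le e^{\lambda H}\big(9\eta^2\lambda^2-\lambda\big)R=0.$$

As $0\le H\le2n$, the process $e^{\lambda H}$ is a supermartingale. We also have $K_j\le H$ and $H(0)=2\mathbb EX_j$. Therefore

$$\mathbb E\big[e^{\lambda K_j(\infty)}-1\big]\le e^{2\lambda\mathbb EX_j}-1\le3\lambda\,\mathbb EX_j.\tag{s.10}$$

**Resulting bounds.** Since $x^2\le2(e^x-1)$ for $x\ge0$, equation (s.10) gives $\mathbb EK_j(\infty)^2\le54\eta^2\mathbb EX_j$. Together with $|G_j|\le bL_\infty K_j(\infty)$, this proves the first claim.

By Jensen's inequality and (s.10),

$$\mathbb E\max_jK_j(\infty)\le\lambda^{-1}\log(1+3\lambda k)\le9\eta^2\log(1+k).$$

The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Hence $\mathbb E\|A\|_{\mathrm{op}}^2\le9b^2\eta^2\log(1+k)$, which proves the second claim. ∎

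### B.2 Implementation from samples: proof of Proposition 4

Run an independent Poisson clock of rate $\kappa=4\bar k^2$, starting from $\hat J=I$. At a ring at time $t$, draw $X'\sim q^{S_t,t}$, and draw $X^{(i)}\sim q^{S_t\cup\{i\},t}$ for each $i$ with $m_i>0$. Let $\hat\Psi$ have rows $X^{(i)}-X'$ for these $i$ and zero rows otherwise. Update

$$\hat J\leftarrow(I+\hat\Psi/\kappa)\hat J.$$

Define $\hat A$ from $\hat J$ as $A$ was defined from $J$.

The conditional mean of $\hat\Psi$ is $\Psi$. So $\mathbb E[\hat J(t)\mid T_1,\dots,T_n]$ solves (12), and $\mathbb E[\hat A\mid T_1,\dots,T_n]=A$. The pathwise identity follows from Theorem 1 once the second moment is bounded.

Put $y=\hat Jv$ and $\mathcal U(t)=\mathbb E\sum_iY_i(t)y_i(t)^2$. The auxiliary draws up to time $t$ reveal nothing about $X$ beyond $\mathcal F_t$. Hence

$$\mathcal U'=-\mathcal U+\mathbb E\sum_im_i\Big[2y_i(\Psi y)_i+\kappa^{-1}(\hat\Psi y)_i^2\Big].$$

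For the first term in the bracket, $\sum_im_iy_i(\Psi y)_i=y^\top\Gamma y\le\eta\sum_im_iy_i^2$. For the second, average over the fresh draws and write $Y=X\setminus S_t$:

$$\sum_im_i\,\mathbb E(\hat\Psi y)_i^2\le2\,\mathbb E^{S_t,t}\big[|Y|(y\cdot Y)^2\big]+2\bar k\,\mathbb E^{S_t,t}(y\cdot Y)^2\le4\bar k^2\sum_im_iy_i^2.$$

Thus $\mathcal U'\le2\eta\,\mathcal U$, with $\mathcal U(0)=\sum_iv_i^2\mathbb EX_i$. Using $(y_i-v_i)^2\le2y_i^2+2v_i^2$, we get

$$\mathbb E\|\hat Av\|^2\le2(\eta+1)^2\varepsilon^{-2\eta-2}\,\mathcal U(0)\int_0^\infty e^{-(2\eta+2)t}\big(e^{2\eta t}+e^{-t}\big)\,dt.$$

The integral is less than one. Finally, the computation stops at the last revelation, whose expected time is at most $1+\log\bar k$, and each ring uses at most $n+1$ calls. ∎

### B.3 Closed forms: proof of Proposition 5

**Balanced weights.** Let $q$ be supported on sets of size $k$, and write $\omega+i$ for $\omega\cup\{i\}$. Suppose numbers $a_i(x)$, defined for $q(x)>0$ and $i\in x$, satisfy

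$$\sum_{i\in x}a_i(x)=s(x)-\mathbb Es,\qquad\sum_{i\notin\omega}q(\omega+i)\,a_i(\omega+i)=0\quad\text{whenever }|\omega|=k-1,\tag{s.11}$$

where terms outside the support are omitted. We claim that $V_i=a_i(X)(1-W_i)\rho'(W_i)$ for $i\in X$, with the other coordinates zero, is a pathwise field for $s$.

For any set $x$, let $\bar f(x)$ be the mean of $f(Z)$ when (2) is applied to $x$. Integration by parts in $W_i$ gives

$$\mathbb E[\partial_if(Z)V_i\mid X=x]=a_i(x)\big(\bar f(x)-\bar f(x\setminus\{i\})\big).$$

Multiply by $q(x)$ and sum over $x$ and $i\in x$. By (s.11), the first terms give $\operatorname{Cov}(f(Z),s(X))$ and the second terms cancel. This proves the claim. Moreover,

$$\mathbb E\|V\|^2=C_1(\rho)\,\mathbb E\sum_{i\in X}a_i(X)^2.$$

**Part (i).** Multiplying $\Phi$ on the left by an invertible matrix changes none of $q$, $\Pi$ and $B$. So assume $\Phi\Phi^\top=I$. Then $\Pi=\Phi^\top\Phi$ and $q(x)=\det(\Phi_x)^2$. We use the standard formulas $\mathbb EX_i=\Pi_{ii}$ and $\operatorname{Cov}(X_i,X_j)=\Pi_{ij}(I-\Pi)_{ji}$ [22].

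Let $c_i$ be the columns of $\Phi$, and set $a_i(x)=\sum_jB_{ij}v_j(I-\Pi)_{ji}$. Since $B_{ii}=1$ and $\sum_{i\in x}c_iB_{ij}=c_j$,

$$\sum_{i\in x}a_i(x)=v\cdot x-\sum_jv_j\Pi_{jj}.$$

This is the first condition in (s.11).

For $|\omega|=k-1$, define $\nu_\omega\in\mathbb R^k$ by $\nu_\omega\cdot y=\det[\Phi_\omega,y]$. Put $d_i=\Phi\operatorname{diag}(v)(I-\Pi)e_i$. Then $q(\omega+i)=(\nu_\omega\cdot c_i)^2$, and on the support Cramer's rule gives

$$a_i(\omega+i)=\frac{\nu_\omega\cdot d_i}{\nu_\omega\cdot c_i}.$$

The second sum in (s.11) therefore equals

$$\sum_{i=1}^n(\nu_\omega\cdot d_i)(\nu_\omega\cdot c_i)=\nu_\omega^\top\Phi\operatorname{diag}(v)(I-\Pi)\Phi^\top\nu_\omega=0.$$

By the Cauchy–Binet formula, $\sum_\omega(\nu_\omega\cdot y)^2=\det(I+yy^\top)-1=\|y\|^2$. Consequently

$$\mathbb E\sum_{i\in X}a_i(X)^2\le\sum_i\sum_\omega(\nu_\omega\cdot d_i)^2=\sum_i\|d_i\|^2=\sum_{i,j}v_iv_j\Pi_{ij}(I-\Pi)_{ji}=\operatorname{Var}(v\cdot X).$$

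**Part (ii).** Let $\mu=\mathbb EX_j$. If $\mu\in\{0,1\}$, take $V=0$. Otherwise we use the stochastic covering property [20, 23]. For a strongly Rayleigh distribution on sets of fixed size, it states that $q(\cdot\mid X_j=1)$ and $q(\cdot\mid X_j=0)$ can be coupled so that the second set arises from the first by replacing $j$ with one other element.

Let $\pi(\omega,l)$ be the probability of the pair $(\omega+j,\omega+l)$ under this coupling. For $j\notin\omega$ and $l\notin\omega+j$, define on the support of $q$

$$a_j(\omega+j)=1-\mu,\qquad a_l(\omega+l)=-\frac{\mu(1-\mu)\,\pi(\omega,l)}{q(\omega+l)},$$

and let all other weights be zero. The marginals of the coupling are

$$\sum_l\pi(\omega,l)=\frac{q(\omega+j)}\mu,\qquad\sum_{l\in x}\pi(x\setminus\{l\},l)=\frac{q(x)}{1-\mu}\quad(j\notin x).$$

These identities give both conditions in (s.11) for $s=X_j$. They also give $\sum_{i\in x}|a_i(x)|=|x_j-\mu|$. By Minkowski's inequality,

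$$\mathbb E\big[(\nabla f(Z)\cdot V)^2\,\big|\,X\big]\le C_1(\rho)\,L_\infty^2\,(X_j-\mu)^2.$$

Taking expectations completes the proof. ∎
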